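# Convergence of Policy Optimization in Dynamic Bayesian Network Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control policies for biomanufacturing must be designed from very few experiments. Zheng, Xie, Ryzhov and Xie (2021) do this by running projected stochastic gradient ascent on a dynamic Bayesian network model. Their main theorem bounds the average expected squared norm of the policy gradient. We give a half-page proof of this theorem, with its stated constants and under a subset of its hypotheses. The objective is affine in each policy parameter, so the assumed interior maximum forces it to be constant. The theorem is therefore true, but it covers only degenerate instances. The model's structure cannot be avoided: the original proof, which relies on smoothness, contains a sign error, and the inequality fails for a one-dimensional quadratic. For general smooth objectives, we prove a corrected inequality and the intended convergence statement from a single one-step estimate.

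## 1 Introduction

Experiments on a biomanufacturing process are slow and expensive, so a controller must be chosen while the process model is still uncertain. Zheng et al. (2021) describe the process by a linear Gaussian dynamic Bayesian network (DBN) and average the reward of a linear policy over the posterior distribution of the model. Their algorithm, DBN-RL, maximizes this average by projected stochastic gradient ascent. Their main theoretical result, Theorem 3, is a convergence bound for the algorithm. (All our references to that paper concern its arXiv version.)

The original proof rests on four lemmas and a corollary. These provide Lipschitz estimates for products of matrices, a geometric analysis near the boundary of the feasible region, a Borel–Cantelli argument, and fourth-moment bounds on the projection error.

Our proof needs none of these. Each policy parameter acts at only one time step, so the objective is affine in that parameter when the others are fixed. The value of such a function at the center of a cube is the average of its values at the vertices. It follows that the function can have an interior maximum only if it is constant. Since the theorem assumes an interior maximum, the quantity it bounds is zero.

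This paper offers three results. 1) We prove the theorem exactly as stated, starting from the definition of the model; Appendices A.1 and A.2 contain the entire proof. 2) We show that the stated inequality is false for general smooth objectives, and we locate the invalid step in the original argument. 3) We give a short proof of a corrected inequality that also covers nonconstant objectives. Under the original boundary condition, this inequality needs no term for the probability of projection.

## 2 Literature Review

For unconstrained nonconvex problems, the standard analysis of stochastic gradient methods is that of Ghadimi and Lan (2013), who apply a quadratic bound to one step, take expectations, and sum. Our Theorem 2 follows this pattern, as does the proof of Zheng et al. (2021).

Under constraints, the gradient need not vanish at a solution, and most authors adopt another measure of stationarity. Ghadimi et al. (2016) use the gradient mapping, with large batches. Davis and Drusvyatskiy (2018) give a short proof for fixed batches, using the gradient of the Moreau envelope. Zheng and Lamperski (2025) use the Goldstein subdifferential of the constraints. These results concern different quantities from the one bounded here. The fact that an inward-pointing gradient has a fixed sign on the normal cone appears in Ding et al. (2025, Lemma 4), in the context of online forecasting; we use it in Theorem 2.

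The facts about multi-affine functions behind our main proof are classical. The vertex interpolation formula can be found in O'Donnell (2014, Chapter 1), and Laneve et al. (2010) use the harmonicity of these functions to locate their extrema. Our contribution is to apply these facts to the DBN objective. Later work on the same model includes the global optimization methods of Zhao et al. (2023). We know of no other proof of the theorem, and of no earlier mention of its degeneracy.

## 3 Modeling Dynamics, Rewards, and Policies

Section 3.1 recalls the model of Zheng et al. (2021). Section 3.2 states the one structural property that we need.

### 3.1 DBN with Linear Rewards and Policies

The initial state $s_1$ is given. States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$, for $t\le H$, satisfy

$$
\begin{aligned}
s_{t+1}&=\mu^s_{t+1}+(\beta^s_t)^\top(s_t-\mu^s_t)+(\beta^a_t)^\top(a_t-\mu^a_t)+e_{t+1},\\
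a_t&=\mu^a_t+\vartheta_t^\top(s_t-\mu^s_t),
\end{aligned}\tag{1}
$$

where the $e_t$ are centered Gaussian vectors. The model $w$ collects the means, the matrices $\beta^s_t\in\mathbb R^{n\times n}$ and $\beta^a_t\in\mathbb R^{m\times n}$, and the variances. The policy parameter $\theta\in\mathbb R^d$, with $d=nm(H-1)$, lists the entries of $\vartheta_1,\dots,\vartheta_{H-1}\in\mathbb R^{n\times m}$. The last stage has no free parameter, and we set $\vartheta_H=0$; any fixed matrix would do.

For $w$ in a set $\mathcal W$ of valid models, the reward at time $t$ is $r_t=m_t+b_t^\top a_t+c_t^\top s_t$. For all other $w$, it is a constant $m_c$. The objective is defined by

$$
J(\theta;w)=\mathbb E\Big[\sum_{t=1}^H r_t\,\Big|\,\theta,s_1,w\Big],\qquad
\mathcal J(\theta)=\mathbb E_w[J(\theta;w)],\tag{2}
$$

where $\mathbb E_w$ denotes the posterior expectation. It is maximized over a closed convex set $\mathbb C\subset\mathbb R^d$. For this problem to make sense, $J(\theta;\cdot)$ must be integrable for $\theta\in\mathbb C$. This is automatic when $\mathcal W$ is bounded, and Zheng et al. (2021, Appendix F.6) take both $\mathcal W$ and $\mathbb C$ to be bounded.

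### 3.2 A Structural Property of the Objective

A function on $\mathbb R^d$ is *multi-affine* if it is affine in each coordinate when the other coordinates are fixed. The following result is proved in Appendix A.1.

**Proposition 1.** *For every model $w$, the function $\theta\mapsto J(\theta;w)$ is multi-affine.*

We work directly from definition (2), because the closed form in equation (7) of Zheng et al. (2021) has a misprinted index. Its matrix product $\mathbf R_{1,t}$ should be $\mathbf R_{1,t-1}$, in agreement with the first part of their Proposition 2 and the proof of their Theorem 2.

## 4 Policy Optimization with Projected Gradients

Fix $\theta_1\in\mathbb C$ and deterministic stepsizes $\eta_k>0$. At iteration $k$, DBN-RL draws posterior samples $w_k^{(1)},\dots,w_k^{(B)}$, independently of the past, and sets

$$
\hat g_k=\frac1B\sum_{b=1}^B\nabla_\theta J(\theta_k;w_k^{(b)}),\qquad
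\theta_{k+1}=\Pi_{\mathbb C}(\theta_k+\eta_k\hat g_k),\tag{3}
$$

where $\Pi_{\mathbb C}$ is the Euclidean projection. We write $A_k=\{\theta_k+\eta_k\hat g_k\in\mathbb C\}$ for the event that the projection is inactive, and $p(A_k)$ for its probability.

## 5 Convergence Analysis

Section 5.1 states the main theorem. Section 5.2 explains why smoothness cannot suffice to prove it, and Section 5.3 gives the bound that does follow from smoothness. The proofs are in Appendix A.

### 5.1 The Main Theorem

Zheng et al. (2021) impose the following three conditions. We write $\mathcal J^\star=\max_{\mathbb C}\mathcal J$.

**Assumption 1 (Inward gradients).** For each $\theta\in\partial\mathbb C$ and $w\in\mathcal W$, we have $\theta+\eta\nabla_\theta J(\theta;w)\in\mathbb C$ for all sufficiently small $\eta>0$.

The original formulation uses the normalized gradient and implies this one.

**Assumption 2 (Gradient noise).** At each $\theta\in\mathbb C$, the estimator $\hat g$ in (3) satisfies $\mathbb E\|\hat g-\nabla\mathcal J(\theta)\|^4\le\sigma^4$.

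By Jensen's inequality, $\mathbb E\|\hat g-\nabla\mathcal J(\theta)\|^2\le\sigma^2$. Only this consequence is used in Section 5.3.

**Assumption 3 (Interior maximum).** The maximum of $\mathcal J$ over $\mathbb C$ is attained at an interior point $\theta^\star$ of $\mathbb C$.

This last condition is enough by itself.

**Theorem 1.** *Under Assumption 3, $\mathcal J$ is constant on $\mathbb R^d$. Consequently, for all positive stepsizes, all $L,G,\sigma\ge0$ and all $K\ge1$,*

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal J(\theta_k)\|^2\le
\frac{\frac2{\eta_1}\big(\mathcal J^\star-\mathcal J(\theta_1)\big)+2(G^2+G\sigma)\sum_{k=1}^K(1-p(A_k))^{1/2}+8L\sigma^2\sum_{k=1}^K\eta_k}{K},\tag{4}
$$

*and the left-hand side is zero.*

Theorem 3 of Zheng et al. (2021) asserts (4) under Assumptions 1–3 and $\sum_k\eta_k^2<\infty$, for particular nonnegative constants $L$ and $G$. Theorem 1 contains that statement. It also contains the conclusion they draw from it, namely that the left-hand side tends to zero.

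Theorem 1 also shows how restrictive Assumption 3 is. Whenever the choice of policy affects the objective, every maximizer lies on $\partial\mathbb C$. If $\mathbb C$ is a box, as in the original case study, then some vertex is optimal: each coordinate in turn can be moved to an endpoint without decreasing $\mathcal J$.

### 5.2 The Role of the Model Structure

In the rest of Section 5, we allow $J(\theta;w)$ to be any function that is differentiable in $\theta$, and constant in $\theta$ for $w\notin\mathcal W$. We keep the algorithm (3) and the regularity properties on which the original proof relies.

**Assumption 4 (Regularity).** The set $\mathbb C$ is compact and convex. The function $\mathcal J=\mathbb E_w[J(\cdot\,;w)]$ is differentiable on a neighborhood of $\mathbb C$. On $\mathbb C$, its gradient equals $\mathbb E_w[\nabla_\theta J(\cdot\,;w)]$, is Lipschitz with constant $L>0$, and has norm at most $G$.

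The DBN objective satisfies Assumption 4 when $\mathcal W$ and $\mathbb C$ are bounded. Indeed, formula (6) below shows that $J(\cdot\,;w)$ is then a polynomial of bounded degree with bounded coefficients, and $\mathcal J$ is obtained by averaging those coefficients.

**Proposition 2.** *Let $\mathbb C=[-1,1]$, let every model be valid, and let $J(\theta;w)=-\theta^2/2$. Take $\theta_1=1$ and $\eta_k=1/(8k)$. Then $\sum_k\eta_k^2<\infty$, and Assumptions 1–4 hold with $L=G=1$ and any $\sigma\ge0$. However, (4) fails for all large $K$.*

Any correct proof of (4) must therefore use a further property of the DBN objective, such as Proposition 1. The original argument breaks down in its final summation (Appendix F.9), which replaces $\mathbb E\mathcal J(\theta_k)$ by the upper bound $\mathcal J^\star$ in

$$
\sum_{k=2}^K\big(\eta_{k-1}^{-1}-\eta_k^{-1}\big)\,\mathbb E\mathcal J(\theta_k).
$$

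The coefficient is negative whenever the stepsize decreases, so the replacement goes in the wrong direction. That argument also uses $\eta_k\le1/(8L)$, which is not among the theorem's hypotheses.

### 5.3 A Corrected Bound for General Smooth Objectives

Define

$$
\Delta_k=\mathcal J^\star-\mathbb E\mathcal J(\theta_k),\qquad
D_K=\frac{\Delta_1}{\eta_1}+\sum_{k=2}^K\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)\Delta_k .
$$

The sum in $D_K$ is exactly the term lost in the step described above.

**Theorem 2.** *Let Assumptions 2 and 4 hold, and let $\eta_k\le1/(2L)$ for $k\le K$. Then*

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mathcal J(\theta_k)\|^2\le
\frac{2D_K+2(G^2+G\sigma)\sum_{k=1}^K(1-p(A_k))^{1/2}+2L\sigma^2\sum_{k=1}^K\eta_k}{K}.\tag{5}
$$

*If Assumption 1 also holds, the term involving $p(A_k)$ may be deleted.*

The original summation is valid when $\eta_1\le\dots\le\eta_K$, for example when the first $K$ stepsizes are equal. In that case $D_K\le\Delta_1/\eta_1$, and (5) gives (4) with 2 in place of 8. For nonincreasing stepsizes, we have $D_K\le\max_{k\le K}\Delta_k/\eta_K$.

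The proof is short because it pairs the projection error with the gradient at the *new* iterate. The error is an outward normal at that point, so Assumption 1 gives the pairing a favorable sign. We never need to show that projections become rare.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then $\mathbb E\|\nabla\mathcal J(\theta_k)\|^2\to0$. In particular, the left-hand side of (4) tends to zero.*

The condition $\sum_k\eta_k=\infty$ cannot be omitted. With summable stepsizes in $(0,1)$, the iterates in Proposition 2 converge to $\prod_k(1-\eta_k)>0$.

Inequality (5) applies to nonconstant DBN objectives. The statements that use Assumption 1 are meant for other objectives, such as the DBN reward with a sufficiently large quadratic penalty on a ball centered at the origin.

## 6 Conclusion

The convergence theorem for DBN-RL follows from the multi-affine form of its objective, which leaves no room for an interior maximum unless all policies have the same value. For general smooth objectives, the stated bound needs a correction when stepsizes decrease, and the corrected bound follows from a one-step estimate. These findings concern the scope of the theorem and do not bear on the empirical comparisons of Zheng et al. (2021). Since optimal policies in nondegenerate instances lie on the boundary, the constrained stationarity measures reviewed in Section 2 are the natural ones for this model.

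## Appendix A: Proofs

Sections A.1 and A.2 prove the main theorem and use no outside results. The remaining sections prove the statements of Sections 5.2 and 5.3.

### A.1 Proof of Proposition 1

For $w\notin\mathcal W$, the function is constant. For $w\in\mathcal W$, let $x_t=\mathbb E[s_t\mid\theta,s_1,w]-\mu_t^s$. Taking expectations in (1) and in the rewards gives

$$
x_{t+1}=(\beta^s_t+\vartheta_t\beta^a_t)^\top x_t,\qquad
J(\theta;w)=\sum_{t=1}^H\Big[m_t+b_t^\top\mu^a_t+c_t^\top\mu^s_t+(c_t+\vartheta_tb_t)^\top x_t\Big].\tag{6}
$$

Let one matrix $\vartheta_h$ vary, with the others fixed. By the recursion, $x_t$ is constant for $t\le h$ and affine in $\vartheta_h$ for $t>h$. The factor $c_t+\vartheta_tb_t$ is affine in $\vartheta_h$ for $t=h$ and constant otherwise. Hence every summand is affine in $\vartheta_h$, and so in each of its entries. ∎

### A.2 Proof of Theorem 1

Choose $\varepsilon>0$ such that $\theta^\star+\varepsilon v\in\mathbb C$ for all $v\in\{-1,1\}^d$. An affine function $f$ of one variable satisfies $f(y)=\frac{1+y}2f(1)+\frac{1-y}2f(-1)$. By Proposition 1, we may apply this identity to each coordinate of $y\mapsto J(\theta^\star+\varepsilon y;w)$ in turn. Averaging over $w$ then gives

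$$
\mathcal J(\theta^\star+\varepsilon y)=\sum_{v\in\{-1,1\}^d}\mathcal J(\theta^\star+\varepsilon v)\prod_{i=1}^d\frac{1+v_iy_i}{2},\qquad y\in\mathbb R^d.\tag{7}
$$

At $y=0$, this says that $\mathcal J^\star$ is the average of the $2^d$ numbers $\mathcal J(\theta^\star+\varepsilon v)$. None of them exceeds $\mathcal J^\star$, so all of them equal $\mathcal J^\star$. For every $y$, the products in (7) sum to one, and therefore $\mathcal J\equiv\mathcal J^\star$ on $\mathbb R^d$. The left-hand side of (4) is thus zero, while every term on the right-hand side is nonnegative. ∎

### A.3 Proof of Proposition 2

The gradient $-\theta$ is noiseless and points inward at $\pm1$, and the maximum is at $0$. Hence Assumptions 1–4 hold. The projection is never active, so $p(A_k)=1$ and $\theta_{k+1}=(1-\frac1{8k})\theta_k$. By Bernoulli's inequality,

$$
\Big(1-\frac1{8k}\Big)^4\ge1-\frac1{2k}\ge\frac k{k+1}.
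$$

It follows that $\theta_k^4\ge1/k$, and so $\sum_{k\le K}\theta_k^2\ge\sqrt K$. Inequality (4) would then give $\sqrt K\le8+\sigma^2(1+\log K)$, which is false for large $K$. ∎

### A.4 Proof of Theorem 2

We use two standard facts. The first is the variational inequality for projection onto a closed convex set:

$$
\langle y-\Pi_{\mathbb C}(y),\,x-\Pi_{\mathbb C}(y)\rangle\le0,\qquad x\in\mathbb C,\ y\in\mathbb R^d.\tag{8}
$$

The second is obtained by integrating the Lipschitz gradient along a segment (Nesterov 2003, Lemma 1.2.3):

$$
\mathcal J(y)-\mathcal J(x)\ge\langle\nabla\mathcal J(x),y-x\rangle-\tfrac L2\|y-x\|^2,\qquad x,y\in\mathbb C.\tag{9}
$$

Write $g_k=\nabla\mathcal J(\theta_k)$ and $u_k=\mathbb E\|g_k\|^2$. Since $\hat g_k$ has conditional mean $g_k$ given the past, Assumption 2 yields

$$
\mathbb E\langle g_k,\hat g_k\rangle=u_k,\qquad
\mathbb E\|\hat g_k\|^2\le u_k+\sigma^2\le(G+\sigma)^2.\tag{10}
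$$

**Step 1: One iteration.** Let $\delta_k=\theta_{k+1}-\theta_k$ be the step taken, and let $\nu_k=\eta_k\hat g_k-\delta_k$ be the part removed by the projection. By (8),

$$
\langle\nu_k,x-\theta_{k+1}\rangle\le0\qquad\text{for all }x\in\mathbb C.\tag{11}
$$

Taking $x=\theta_k$ gives $\langle\nu_k,\delta_k\rangle\ge0$, and hence

$$
\|\delta_k\|^2+\|\nu_k\|^2\le\eta_k^2\|\hat g_k\|^2.\tag{12}
$$

We now apply (9), the bound $\|g_{k+1}-g_k\|\le L\|\delta_k\|$, and (12), in that order:

$$
\begin{aligned}
\mathcal J(\theta_{k+1})-\mathcal J(\theta_k)
&\ge\eta_k\langle g_k,\hat g_k\rangle-\langle g_k,\nu_k\rangle-\tfrac L2\|\delta_k\|^2\\
&\ge\eta_k\langle g_k,\hat g_k\rangle-\langle g_{k+1},\nu_k\rangle-L\|\delta_k\|\|\nu_k\|-\tfrac L2\|\delta_k\|^2\\
&\ge\eta_k\langle g_k,\hat g_k\rangle-\langle g_{k+1},\nu_k\rangle-L\eta_k^2\|\hat g_k\|^2 .
\end{aligned}
$$

Taking expectations and using (10) and $L\eta_k\le\frac12$, we obtain

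$$
u_k\le\frac{2(\Delta_k-\Delta_{k+1})}{\eta_k}+\frac2{\eta_k}\mathbb E\langle g_{k+1},\nu_k\rangle+2L\sigma^2\eta_k.\tag{13}
$$

**Step 2: The projection term.** On $A_k$ we have $\nu_k=0$. By (12), the Cauchy–Schwarz inequality and (10),

$$
\mathbb E\langle g_{k+1},\nu_k\rangle\le G\eta_k\,\mathbb E\big[\|\hat g_k\|1_{A_k^c}\big]\le\eta_k(G^2+G\sigma)(1-p(A_k))^{1/2}.
$$

Now suppose that Assumption 1 holds, and fix an outcome with $\nu_k\ne0$. Then (11) forces $\theta_{k+1}\in\partial\mathbb C$. For any model $w$, we may take $x=\theta_{k+1}+\eta\nabla_\theta J(\theta_{k+1};w)$ in (11), with $\eta>0$ small. This gives $\langle\nabla_\theta J(\theta_{k+1};w),\nu_k\rangle\le0$. Averaging over $w$, with $\theta_{k+1}$ and $\nu_k$ held fixed, yields $\langle g_{k+1},\nu_k\rangle\le0$. The middle term of (13) can therefore be dropped.

**Step 3: Summation.** Summation by parts gives

$$
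\sum_{k=1}^K\frac{\Delta_k-\Delta_{k+1}}{\eta_k}=D_K-\frac{\Delta_{K+1}}{\eta_K}\le D_K .
$$

Both claims follow by summing (13), applying Step 2, and dividing by $K$. ∎

### A.5 Proof of Corollary 1

For all large $k$ we have $\eta_k\le1/(2L)$, so Steps 1 and 2 above give

$$
\eta_ku_k\le2(\Delta_k-\Delta_{k+1})+2L\sigma^2\eta_k^2 .
$$

Since $\Delta_k\ge0$, it follows that $\sum_k\eta_ku_k<\infty$.

The rest is a standard fact about sequences (see Alber et al. 1998), which we prove directly. By (10) and (12),

$$
|u_{k+1}-u_k|\le2GL\,\mathbb E\|\delta_k\|\le M\eta_k,\qquad M=2GL(G+\sigma).
$$

Thus $|u_{k+1}^2-u_k^2|\le2M\eta_ku_k+M^2\eta_k^2$. The right-hand side is summable, so $u_k$ converges. Its limit must be zero, because $\sum_k\eta_k=\infty$ while $\sum_k\eta_ku_k<\infty$. ∎
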